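# Exact Kron Reduction of Non-Homogeneous RL Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caliskan and Tabuada showed that an RL network has an exact time-domain Kron reduction, again made of RL lines, when all its lines share one time constant. We determine which reduced networks occur without this hypothesis. Call a network indecomposable if its interior is connected and no line joins two boundary vertices. We prove that every complete graph of RL lines, with arbitrary positive resistances and inductances, is the exact Kron reduction of an indecomposable network built from two types of line. In the other direction, the reduction of an indecomposable RL network with $\mu$ independent non-homogeneous loops has at most $\mu+\frac12(1+\sqrt{1+8\mu})$ time constants. This bound is attained whenever $\mu$ is a triangular number.

## 1. Introduction

In the short line model of a power network, each line is a resistor in series with an inductor. Kron reduction removes the internal buses and connects the generators directly. For transient analysis, the result should be exact for all waveforms and should again consist of RL lines. Caliskan and Tabuada [1, Theorem 4.4] prove that this is possible under a rank condition on the constitutive relations; see also [2]. For RL lines their condition is *homogeneity*: all lines have the same time constant $\ell/r$. The reduced network then has that time constant as well.

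They also show, with two elements in series, that the condition is not necessary [1, Example 4.5]. That example has two terminals. It leaves open the possibility that an interior which couples many terminals can be removed only when the result is homogeneous. There is reason to expect this. Each mode of such an interior typically appears between every pair of terminals, whereas an RL line has a single pole.

The contribution of this paper is to show that there is no such restriction. Every complete graph of RL lines is the exact reduction of an indecomposable network. The construction is explicit and uses two time constants. Both occur at every internal vertex, so the homogeneous theorem applies nowhere in the interior. We complement it with a lower bound on the number of loops that such a network needs. We also give networks with arbitrarily many internal vertices that can be replaced by RL lines all together, although no nonempty proper subset of them can.

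Static Kron reduction is treated in [3, 4]. Dhople et al. [5] consider networks with uniform lines or with equal effective impedances. Tucci et al. [6, Remark 2] single out the question of when the reduced lines are RL lines. They cite the homogeneous case and otherwise turn to approximation. Singh et al. [7] reduce any RL network exactly, but to a state-space model that is in general not a network of lines on the boundary vertices. We know of no earlier description of the exact reductions of non-homogeneous networks.

Producing equivalent circuits by a congruence of their quadratic forms is an idea of Cauer and Howitt [8], and continuous families of congruences were used by Schoeffler [9]. A congruence normally introduces transformers or negative elements. Most of our work goes into avoiding both.

## 2. Notation and Definitions

An *RL network* is a connected graph without self-loops, whose vertices are divided into $n\ge2$ boundary vertices and a set of internal vertices. Each edge $k$, called a *line*, has resistance $r_k>0$, inductance $\ell_k>0$, impedance $z_k(s)=r_k+s\ell_k$, and time constant $\ell_k/r_k$.

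Let $B$ be the incidence matrix, with boundary rows $B_b$ and internal rows $B_i$. Put $R=\operatorname{diag}(r_k)$ and $L=\operatorname{diag}(\ell_k)$. As in [1], the *terminal behavior* is the set of smooth trajectories $(\psi_b,I_b)$ for which there are smooth $\psi_i$ and $J$ with
$$B_iJ=0,\qquad B_bJ=I_b,\qquad RJ+L\dot J=B_b^T\psi_b+B_i^T\psi_i. \tag{2.1}$$

A *Kron reduction* is an RL network on the boundary vertices alone that has the same terminal behavior. A *mesh* is an RL network with no internal vertices and no parallel lines. It is *complete* if every two vertices are joined. A network is *indecomposable* if its internal vertices induce a nonempty connected graph and no line joins two boundary vertices. Apart from parts that hang from a single boundary vertex, every network is a union of indecomposable networks and single lines that meet only at the boundary.

Write $\mathcal L(s)=B(R+sL)^{-1}B^T$ and
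$$\Omega=-\mathcal L_{ii}^{-1}\mathcal L_{ib},\qquad Y=\mathcal L_{bb}+\mathcal L_{bi}\Omega .$$
We use the following standard fact; compare [4].

**Lemma 2.1.** *In an indecomposable network, all entries of $\Omega(0)$ are positive and all off-diagonal entries of $Y(0)$ are negative.*

*Proof.* The matrix $\mathcal L_{ii}(0)$ is an irreducible nonsingular M-matrix, so its inverse is entrywise positive. Each column of $-\mathcal L_{ib}(0)$ is nonnegative and nonzero. $\square$

## 3. Modes and Loops of RL Networks

Let $\mathcal Z_\tau\subset\ker B$ be the space of circulations supported on lines of time constant $\tau$. The *number of non-homogeneous loops* is
$$\mu=\dim\ker B-\sum_\tau\dim\mathcal Z_\tau .$$
It is at most the number of independent cycles of the graph.

Choose a basis $f_j$ of $\mathcal F=\ker B_i$ with $f_j^TRf_l=\delta_{jl}$ and $f_j^TLf_l=\vartheta_j\delta_{jl}$. Put $v_j=B_bf_j$ and $K_\tau=\sum_{\vartheta_j=\tau}v_jv_j^T$. For fixed $s>0$, call $\sum_kz_k(s)J_k^2$ the *cost* of $J$.

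**Lemma 3.1.** *We have $Y(s)=\sum_\tau K_\tau/(1+\tau s)$, and for $s>0$,*
$$\psi^TY(s)\psi=\max_{J\in\mathcal F}\Big(2\psi^TB_bJ-\sum_kz_k(s)J_k^2\Big). \tag{3.1}$$
*Two RL networks have the same terminal behavior if and only if they have the same $Y$. Moreover,*
$$\sum_\tau\operatorname{rank}K_\tau\le n-1+\mu. \tag{3.2}$$

*Proof.* Write $J=\sum_j\xi_jf_j$. Since $\operatorname{im}B_i^T=\mathcal F^\perp$, a potential $\psi_i$ satisfying (2.1) exists exactly when $\xi_j+\vartheta_j\dot\xi_j=v_j^T\psi_b$ for all $j$. This gives the formula for $Y$. Maximizing over each $\xi_j$ gives (3.1).

It also shows that every terminal trajectory satisfies
$$I_b=\sum_\tau I_\tau,\qquad I_\tau(t)\in\operatorname{im}K_\tau,\qquad I_\tau+\tau\dot I_\tau=K_\tau\psi_b. \tag{3.3}$$
Conversely, a solution of (3.3) lifts to $\xi_j=v_j^TK_\tau^{+}I_\tau$, where $\tau=\vartheta_j$ and $K_\tau^+$ is the pseudoinverse. Hence $Y$ determines the behavior, including its free motions. The behavior determines $Y$ through its trajectories proportional to $e^{st}$ with $s>0$.

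Finally, $\mathcal Z_\tau$ lies in the span of the $f_j$ with $\vartheta_j=\tau$ and is annihilated by $B_b$. Since $\dim\mathcal F=\dim\ker B+n-1$, inequality (3.2) follows. $\square$

If there are no internal vertices, $K_\tau$ is the Laplacian of the lines of time constant $\tau$, with weights $1/r_k$.

Problem 4.3 of [1] allows any first-order edges with nonnegative coefficients in the reduced network. For an RL network this gives nothing more. The admittance of such an edge between $p$ and $q$ is positive and at most $-Y_{pq}(s)$ for $s>0$. It is therefore bounded at $0$ and vanishes at infinity, so the edge is an RL line.

We now describe our building blocks. Fix $0<\tau_-<\tau_+$ and put
$$u=1+\tau_+s,\qquad w=1+\tau_-s .$$
Call a symmetric invertible matrix $\Gamma$ *admissible* if $\Gamma^{-1}$ has negative off-diagonal entries and positive row sums. Its *cell* is a complete graph on a *hub* and one *port* per row of $\Gamma$. Ports $j$ and $l$ are joined by admittance $-(\Gamma^{-1})_{jl}/w$. Port $j$ is joined to the hub by admittance $(\Gamma^{-1}\mathbf 1)_j/w$.

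The nodal matrix of the cell, grounded at the hub, is $\Gamma^{-1}/w$. By Thomson's principle, the least cost of carrying currents $U$ from the hub to the ports is $wU^T\Gamma U$.

A *cellular network* has one cell, with at least two ports, for each boundary vertex. That vertex is joined to the hub by a *lead*. Each port is joined to exactly one port of another cell by a *trunk*, and every two cells share a trunk. The impedances of leads and trunks are positive multiples of $u$.

Such a network is indecomposable, and its boundary vertices have degree one. The trunk currents are unconstrained and determine the terminal currents. The least cost for given trunk currents is $uM+wN$, where the quadratic form $M$ comes from the leads and trunks and $N$ comes from the cells.

## 4. Main Results

**Problem 4.1.** Which meshes are Kron reductions of indecomposable RL networks?

By Lemma 2.1 such a mesh is complete. Given a complete mesh, choose any $0<\tau_-<\tau_+$ so that its time constants lie in $(\tau_-,\tau_+)$. Its admittances can then be written uniquely as
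$$\frac{g_{pq}}{u+b_{pq}w},\qquad g_{pq},\,b_{pq}>0 .$$
We say that the mesh has *product weights* if $g_{pq}=k_pk_q$ for some positive numbers $k_p$. This puts no constraint on the time constants.

**Theorem 4.2.** *Every complete mesh with time constants in $(\tau_-,\tau_+)$ is the Kron reduction of an indecomposable RL network with the following properties.*

1. *It has $O(n^5)$ lines, no two of them parallel.*
2. *Every line has time constant $\tau_-$ or $\tau_+$.*
3. *Every internal vertex has degree at least three and meets lines of both types.*

*If the mesh has product weights, the network can be chosen cellular, with $O(n^3)$ lines.*

*Proof.* Steps 1 to 3 treat product weights. After scaling all impedances, we may assume that $g_{pq}=\pi_p\pi_q$ with $\sum_p\pi_p=1$.

*Step 1: coordinates.* For arrays indexed by ordered pairs $p\ne q$, put
$$\langle X,X'\rangle_b=\sum_{p<q}\pi_p\pi_qb_{pq}X_{pq}X'_{pq}.$$
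We use the same notation with other coefficients in place of $b$, and omit the subscript when they all equal one. For antisymmetric $X$, define
$$\bar X_p=\sum_{q\ne p}\pi_qX_{pq},\qquad(\Pi X)_{pq}=\bar X_p-\bar X_q .$$
Since $\sum_p\pi_p\bar X_p=0$, we have
$$\overline{\Pi X}=\bar X,\qquad\langle X,\Pi X'\rangle=\sum_p\pi_p\bar X_p\bar X'_p. \tag{4.1}$$
Thus $\Pi$ is an orthogonal projection on antisymmetric arrays.

Give cell $p$ three ports $(q,+),(q,-),(q,0)$ for each $q\neq p$. Join them, in this order, to the ports $(p,-),(p,+),(p,0)$ of cell $q$. The currents leaving cell $p$ can be written uniquely as $\pi_pU^\pm_q$ and $\pi_pU^0_q$, where
$$U_q^\pm=\tfrac12\pi_q(X_{pq}\pm D_{pq}),\qquad U_q^0=\pi_qZ_{pq}.$$
Here $X$ and $Z$ are antisymmetric and $D$ is symmetric.

Choose the following constants in order:

- $\beta>\max b_{pq}$, and put $c_{pq}=\beta-b_{pq}$;
- $\theta\in(0,1)$ with $2(1-\pi_p)<1+\theta$ for all $p$;
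- $\kappa\in(0,1)$ so close to $1$ that, for all $p$,
$$(1-\pi_p)\Big(\frac{1+\kappa}{1+\theta}+\frac{1-\kappa}{1-\theta}\Big)<1; \tag{4.2}$$
- $\delta>0$ with $\delta\beta<(1-\kappa)\min b_{pq}$.

For a small $\gamma>0$, to be fixed in Step 3, set
$$t=1-\gamma,\qquad\rho=\frac{\gamma^2}{\delta},\qquad\lambda=1+\frac\gamma\rho,\qquad\varepsilon=1-\frac{t^2}{1+\rho}>0,$$
and
$$W=\Pi(\gamma X+Z),\qquad x=tX+W,\qquad H=Z-\rho\Pi X .$$

On the image of $\Pi$, the map $(X,Z)\mapsto(x,H)$ is $(X+Z,\,Z-\rho X)$. On the kernel it is $(tX,Z)$. Hence $(x,H,D)$ are coordinates for the trunk currents. The current entering at boundary vertex $p$ is $\pi_p(\bar X_p+\bar Z_p)=\pi_p\bar x_p$, which depends only on $x$.

*Step 2: the quadratic forms.* Give the lead at $p$ impedance $\varepsilon u/\pi_p$. Between cells $p$ and $q$, give each of the two signed trunks impedance $2t^2u/(\pi_p\pi_q)$, and the third trunk impedance $t^2u/(\rho\pi_p\pi_q)$. Then
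$$M=t^2\big(\|X\|^2+\|D\|^2+\rho^{-1}\|Z\|^2\big)+\varepsilon\|\Pi(X+Z)\|^2 .$$
On the image of $\Pi$, apply the identity
$$y^2+\frac{z^2}{\rho}=\frac{(y+z)^2}{1+\rho}+\frac{(z-\rho y)^2}{\rho(1+\rho)}.$$
This gives
$$M=\|x\|^2+t^2\|D\|^2+\frac{t^2}{\rho}\|H-\Pi H\|^2+\frac{t^2}{\rho(1+\rho)}\|\Pi H\|^2. \tag{4.3}$$

We want $N$ to be $\|x\|_b^2$ plus a form in $(H,D)$. Put $\sigma_p=\gamma\bar X_p+\bar Z_p$, so that $W_{pq}=\sigma_p-\sigma_q$. The obstacle is that $\|x\|_b^2$ contains the products $b_{pq}\sigma_p\sigma_q$, which involve two different cells. We use the third trunks to raise all their coefficients to $\beta$. Identity (4.1) then splits their sum among the cells.

Explicitly, define
$$\begin{aligned}Q_p={}&\sum_{q\ne p}\pi_q\Big[\tfrac12t^2b_{pq}\big(X_{pq}^2+2\theta X_{pq}D_{pq}+D_{pq}^2\big)+\tfrac12\lambda^2c_{pq}Z_{pq}^2\\&\qquad+2\sigma_p\big(tb_{pq}X_{pq}-\lambda c_{pq}Z_{pq}\big)+2\kappa\bar H_pb_{pq}D_{pq}\Big]+\beta\sigma_p^2+2\lambda\beta\bar H_p^2 .\end{aligned}$$
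Since $\bar H_p=\bar Z_p-\rho\bar X_p$, this is a form $U^T\Gamma^pU$ in the currents of cell $p$ alone. We give that cell the matrix $\Gamma^p/\pi_p$, so that $N=\sum_p\pi_pQ_p$. Admissibility is proved in Step 3.

In this sum the terms $X_{pq}D_{pq}$ cancel in pairs. By (4.1),
$$\beta\sum_p\pi_p\sigma_p^2=\beta\|W\|^2=\|W\|_b^2+\|W\|_c^2 .$$
The terms with the factor $2\sigma_p$ add up to $2t\langle X,W\rangle_b-2\lambda\langle Z,W\rangle_c$. Also $\lambda Z-W=\lambda H-\Pi H$, because $(\lambda-1)\rho=\gamma$. Therefore
$$\begin{aligned}N={}&\|x\|_b^2+\|\lambda H-\Pi H\|_c^2+t^2\|D\|_b^2\\&+2\sum_p\pi_p\bar H_p\Big(\lambda\beta\bar H_p+\kappa\sum_{q\neq p}\pi_qb_{pq}D_{pq}\Big).\end{aligned} \tag{4.4}$$

By (4.3) and (4.4), the cost is $u\|x\|^2+w\|x\|_b^2$ plus a form in $(H,D)$. The latter is nonnegative, since it is the cost at $x=0$. So the maximum in (3.1) is attained at $H=D=0$. It equals
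$$\max_x\sum_{p<q}\pi_p\pi_q\big[2(\psi_p-\psi_q)x_{pq}-(u+b_{pq}w)x_{pq}^2\big]=\sum_{p<q}\frac{\pi_p\pi_q(\psi_p-\psi_q)^2}{u+b_{pq}w}.$$
By Lemma 3.1, the network has the terminal behavior of the mesh.

*Step 3: admissibility.* Fix $p$ and abbreviate $b_q=b_{pq}$ and $c_q=c_{pq}$. Substitute $U_q^0=\gamma V_q$, and let $S_U=\sum_q(U_q^++U_q^-)$ and $S_V=\sum_qV_q$. Then
$$\sigma_p=\gamma(S_U+S_V),\qquad\bar H_p=\gamma S_V-\gamma^2S_U/\delta,\qquad\lambda\gamma=\delta+\gamma .$$
Consequently,
$$\begin{aligned}Q_p={}&\sum_q\frac{t^2b_q}{\pi_q}\big[(1+\theta)(U_q^+)^2+(1-\theta)(U_q^-)^2\big]+\sum_q\frac{(\delta+\gamma)^2c_q}{2\pi_q}V_q^2\\&+2\gamma(S_U+S_V)\sum_q\big[b_q(U_q^++U_q^-)-\delta c_qV_q\big]\\&+2\gamma\kappa S_V\sum_qb_q(U_q^+-U_q^-)+2\gamma\delta\beta S_V^2+O(\gamma^2).\end{aligned}$$

The matrix of this form is $\Delta+\gamma F+O(\gamma^2)$. Here $\Delta$ is diagonal, with positive entries $(1\pm\theta)b_q/\pi_q$ and $\delta^2c_q/(2\pi_q)$. The off-diagonal entries of $F$ are:

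- $b_q+b_o$ between two different $U$-variables with indices $q$ and $o$, possibly equal;
- $(1\pm\kappa)b_o-\delta c_q$ between $V_q$ and $U_o^\pm$;
- $\delta(b_q+b_o)$ between $V_q$ and $V_o$.

All of them are positive. The inverse matrix is
$$\Delta^{-1}-\gamma\Delta^{-1}F\Delta^{-1}+O(\gamma^2),$$
so its off-diagonal entries are negative for small $\gamma$. Multiplying its $V$-rows and $V$-columns by $\gamma$ gives $(\Gamma^p)^{-1}$ and preserves these signs.

The row of $(\Gamma^p)^{-1}$ at a signed port $j$ sums to $1/\Delta_{jj}+O(\gamma)$. At a port $j=(q,0)$ it sums to
$$\frac{\gamma^2}{\Delta_{jj}}\Big(1-\sum_{o\ne p}\sum_\pm\pi_o\frac{(1\pm\kappa)b_o-\delta c_q}{(1\pm\theta)b_o}+O(\gamma)\Big).$$
This is positive for small $\gamma$, by (4.2). Thus every cell is admissible. There are $n$ cells with $3(n-1)$ ports each, which proves the theorem for product weights.

*Step 4: arbitrary weights.* Let $S$ range over the sets of one or two boundary vertices. Put $k_p^S=1$ for $p\in S$ and $k_p^S=\eta$ otherwise. For small $\eta>0$ there are numbers $\omega_S>0$ with
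$$g_{pq}=\sum_S\omega_Sk_p^Sk_q^S\qquad(p\ne q). \tag{4.5}$$
Indeed, take $\omega_S=1$ for singletons. At $\eta=0$ the remaining linear system reads $\omega_{\{p,q\}}=g_{pq}$, and its solution stays positive for small $\eta$.

Apply Steps 1 to 3 to each summand, with the given $b_{pq}$. Connect the resulting networks in parallel at the boundary. This gives the correct $Y$ with $O(n^5)$ lines. It remains to connect the interiors.

Let $S$ be a singleton and let $S'=S\cup\{p\}$ with $p\notin S$. The vectors $k^S$ and $k^{S'}$ agree away from $p$. So the currents that these two networks draw at $p$ are constant positive multiples of
$$\iota=\sum_{q\ne p}k^S_q\,\frac{\psi_p-\psi_q}{u+b_{pq}w}.$$
The voltages across their leads at $p$ are therefore $\alpha u\iota$ and $\alpha'u\iota$, with constants $\alpha,\alpha'>0$.

Join the two hubs by a line of admittance $\zeta/u$. Add $\zeta(\alpha'-\alpha)/(\alpha u)$ to the admittance of the first lead and $\zeta(\alpha-\alpha')/(\alpha'u)$ to that of the second. For small $\zeta>0$, both remain positive multiples of $1/u$. The old potentials still satisfy the current law at both hubs and give the same terminal currents. Hence $Y$ is unchanged.

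Do this for every such pair $S,S'$. Each lead is altered at most once, and the interior becomes connected. $\square$

In particular, every assignment of time constants to the pairs of terminals occurs in a network whose boundary vertices have degree one. When the time constants are distinct, the magnitudes can be prescribed as well.

**Theorem 4.3.** *Suppose that $n\ge3$ and that the mesh in Theorem 4.2 has pairwise distinct time constants. Then the network can be chosen with all boundary vertices of degree one. If the mesh also has product weights, the network can be chosen cellular with one trunk between every two cells.*

*Proof.* Let $\hat B$ be the incidence matrix of the complete graph and let $m=\binom n2$. Put $A=\operatorname{diag}(a_e)$ with $a_e=1/g_e$, and $\Theta=\operatorname{diag}(b_e)$. The numbers $b_e$ are distinct.

Assume first that $a_{pq}=E_pE_q$ with all $E_p>0$, and put $E=\operatorname{diag}(E_p)$. We prove a stronger claim.

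*Claim.* For all symmetric matrices $(M,N)$ near $(A,A\Theta)$, some cellular network with one trunk per pair has $Y=\hat B(uM+wN)^{-1}\hat B^T$.

Consider triples $(\Xi,\Lambda,G)$ of $m\times m$ matrices such that $\hat B\Xi=0$, $\Lambda$ is diagonal, and $G$ is symmetric with $G_{ef}=0$ for vertex-disjoint edges $e,f$. They form a space of dimension
$$m(m-n+1)+m+m(n-1)=m(m+1).$$
This is also the dimension of the space of pairs of symmetric matrices. With $T=I+\Xi$, define
$$\Phi(\Xi,\Lambda,G)=(T^T\Lambda T,\;T^TGT).$$

Let $C=\operatorname{diag}(C_p)$. Suppose that the derivative of $\Phi$ at $(0,A,A\Theta)$ maps $(\Xi',\Lambda',G')$ to $(-\hat B^TC\hat B,0)$. This means that
$$\Xi'^TA+A\Xi'+\Lambda'=-\hat B^TC\hat B,\qquad\Xi'^TA\Theta+A\Theta\Xi'+G'=0. \tag{4.6}$$
For disjoint $e,f$, these equations force $\Xi'_{ef}=\Xi'_{fe}=0$, since $b_e\ne b_f$. Thus column $f$ of $\Xi'$ is a circulation supported on the edges that meet $f$. It is therefore a combination of the unit circulations around the triangles $f\cup\{o\}$, oriented along $f$. Call the coefficients $\xi_{f,o}$.

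Let $e=\{p,q\}$ and $f=\{p,o\}$ be distinct edges, and put $\chi_{ef}=\hat B_{pe}\hat B_{pf}$. Then $\Xi'_{ef}=-\chi_{ef}\xi_{f,q}$, and the first equation of (4.6) gives
$$a_e\xi_{f,q}+a_f\xi_{e,o}=C_p .$$
After division by $a_ea_f$, the three equations of a triangle prescribe the pairwise sums of three unknowns. They have a unique solution.

For $C=0$ we get $\Xi'=\Lambda'=G'=0$, so $\Phi$ is locally invertible. For $C=E$ the solution is $\xi_{e,o}=1/(2E_o)$, and the second equation of (4.6) gives
$$\chi_{ef}G'_{ef}=\tfrac12E_p(b_e+b_f)>0. \tag{4.7}$$

Now let $(\Xi,\Lambda,G)=\Phi^{-1}(M-\varepsilon\hat B^TE\hat B,\,N)$. For distinct edges $e,f$ at $p$, put $\Gamma^p_{ef}=\chi_{ef}G_{ef}$ and $\Gamma^p_{ee}=G_{ee}/2$.

Take $(M,N)=(A,A\Theta)$. Then $\Gamma^p$ is a positive diagonal matrix at $\varepsilon=0$, and by (4.7) its off-diagonal entries have positive derivatives in $\varepsilon$. For small $\varepsilon>0$, every $\Gamma^p$ is therefore admissible, and $\Lambda$ has positive diagonal. Fix such an $\varepsilon$. These strict inequalities persist for nearby $(M,N)$.

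Use cells $\Gamma^p$, trunks of impedance $\Lambda_{ee}u$, and leads of impedance $\varepsilon E_pu$. The cost has matrix $u(\Lambda+\varepsilon\hat B^TE\hat B)+wG$. Since $\hat BT=\hat B$, the substitution $T$ turns it into $uM+wN$ and preserves the terminal currents. This proves the claim.

For arbitrary weights, (4.5) gives $A^{-1}=\sum_SA_S^{-1}$, with each $A_S$ of product form. The eigenvalues of $\Theta$ are simple. So for small $\zeta>0$ there are a matrix $P$ and a diagonal matrix $\Theta_\zeta$ with
$$P^TAP=A,\qquad P^T(A\Theta-\zeta\hat B^T\hat B)P=A\Theta_\zeta,$$
and $(P,\Theta_\zeta)\to(I,\Theta)$ as $\zeta\to0$. For small $\zeta$, the claim applies to each pair
$$(P^{-T}A_SP^{-1},\;P^{-T}A_S\Theta_\zeta P^{-1}).$$
The parallel connection of the resulting networks has admittance matrix
$$\hat BPA^{-1}(uI+w\Theta_\zeta)^{-1}P^T\hat B^T=\hat B\big(uA+wA\Theta-\zeta w\hat B^T\hat B\big)^{-1}\hat B^T .$$

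Make its boundary vertices internal, and attach a new boundary vertex to each by a line of impedance $\zeta w$. This adds $\zeta w\,I_b^TI_b$ to the cost. Hence the new network has $Y=\hat B(uA+wA\Theta)^{-1}\hat B^T$. It is indecomposable and has properties 1 to 3. $\square$

We do not know whether boundary degree one is possible for every complete mesh. The next result shows that loops are indispensable in these constructions.

**Theorem 4.4.** *Suppose that an indecomposable RL network with $\mu$ non-homogeneous loops has a Kron reduction with $d$ distinct time constants, parallel lines being allowed. Then*
$$d\le\mu+\tfrac12\big(1+\sqrt{1+8\mu}\big).$$
*For every $n\ge3$, equality occurs with $\mu=\binom{n-1}2$ and $d=\binom n2$.*

*Proof.* For each time constant $\tau$ of the reduction, choose a spanning forest of the lines with that time constant. It has $\operatorname{rank}K_\tau$ edges. Contract all but one edge of each forest. By (3.2), at most $n-1+\mu-d$ edges are contracted. So at least $d-\mu+1$ vertices remain.

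The lines of a given time constant now join at most one pair of distinct vertices. By Lemma 2.1, every pair is joined. Hence either $d\le\mu$ or $\binom{d-\mu+1}2\le d$. The latter says that $\binom{d-\mu}2\le\mu$, and the bound follows.

For equality, take the cellular network of Theorem 4.3. Its leads and trunks form a matching, and the lines of time constant $\tau_-$ form the cells. Thus $\mu$ is the number of independent cycles left after contracting the cells, which is $\binom{n-1}2$. $\square$

Static Kron reduction can be carried out one vertex at a time [4]. The following example shows that, for RL networks, no bounded number of vertices at a time is enough.

**Example 4.5.** Let $h\ge2$ and $\alpha=(2h-2)/(2h-1)$. Choose $\tau_0>\tau_1>\dots>\tau_h>0$ and put $z_j=1+\tau_js$. Take boundary vertices $p_j,q_j$ for $1\le j\le h$, and internal vertices $o_0,\dots,o_h$. For each $j\ge1$ use four RL lines:

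| line | $p_jo_j$ | $o_jq_j$ | $p_jo_0$ | $o_jo_0$ |
|---|---|---|---|---|
| impedance | $\alpha z_j$ | $(1-\alpha)z_j$ | $z_0$ | $z_0-\alpha(1-\alpha)z_j$ |

Put $m_j=(1-\alpha)\psi_{p_j}+\alpha\psi_{q_j}$. In the form $\psi^T\mathcal L\psi$, minimizing over $\psi_{o_j}$ replaces the three lines at $o_j$ by
$$\frac{(\psi_{p_j}-\psi_{q_j})^2}{z_j}+\frac{(m_j-\psi_{o_0})^2}{z_0}. \tag{4.8}$$
After also eliminating $o_0$, the coefficient of $1/z_0$ is
$$\sum_j(m_j^2+\psi_{p_j}^2)-\frac1{2h}\Big(\sum_j(m_j+\psi_{p_j})\Big)^2 .$$
Its $(p_j,q_j)$ entry is $\alpha(1-\alpha)-\alpha(2-\alpha)/(2h)=0$. Its other off-diagonal entries are negative, and its rows sum to zero. The network therefore reduces to a complete mesh, with time constant $\tau_j$ on $p_jq_j$ and $\tau_0$ elsewhere.

Now eliminate only a nonempty proper subset $S$ of the internal vertices, and regard the others as boundary vertices. If a Kron reduction existed, no off-diagonal entry of the resulting $Y$ could have a positive residue.

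If $o_0\notin S$, take $o_j\in S$. By (4.8),
$$Y_{p_jq_j}=-\frac1{z_j}+\frac{\alpha(1-\alpha)}{z_0},$$
which has a positive residue at $-1/\tau_0$.

If $o_0\in S$, then $Y_{p_1p_2}=-c/(z_0^2\Sigma)$ for a constant $c>0$, where
$$\Sigma=\frac{h+|S|-1}{z_0}+\sum_{o_l\notin S}\frac1{z_0-\alpha(1-\alpha)z_l}.$$
The function $\Sigma$ has at least two distinct real poles, all with positive residues. Between two consecutive poles it has a zero with $\Sigma'<0$. At that zero, $Y_{p_1p_2}$ has a positive residue.

Thus all $h+1$ internal vertices can be eliminated together, but no nonempty proper subset can.

## 5. Application to RLC Circuits and Power Networks

Theorem 4.2 carries over to generalized networks of any order. In the terminology of [1], it concerns coefficient vectors $p_k$ that span at most two dimensions and vectors $q_k$ that span one.

**Corollary 5.1.** *Let $\tilde u,\tilde w,\tilde q$ be nonzero polynomials with nonnegative coefficients, and consider components*
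$$(a\tilde u+b\tilde w)\big(\tfrac d{dt}\big)I=\tilde q\big(\tfrac d{dt}\big)V .$$
*Every complete graph of such components with $a,b>0$ has the terminal behavior of an indecomposable network in which each component has $a>0=b$ or $b>0=a$.*

*Proof.* Apply Theorem 4.2 to the RL mesh with impedances $au+bw$. In both networks, replace each line $au+bw$ by the component with the same $a$ and $b$. Write $\tilde u=\phi_0+\tau_+\phi_1$ and $\tilde w=\phi_0+\tau_-\phi_1$.

The operator $\tilde q(d/dt)$ is surjective on smooth functions. So the proof of Lemma 3.1 applies, with the last equation of (3.3) replaced by
$$(\phi_0+\tau\phi_1)\big(\tfrac d{dt}\big)I_\tau=\tilde q\big(\tfrac d{dt}\big)K_\tau\psi_b .$$
The behavior again depends only on the matrices $K_\tau$, and these agree for the two networks. $\square$

The choices $(\tilde u,\tilde w,\tilde q)=(1,s,s)$ and $(1,s^2,s)$ give series RC and series LC circuits.

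For radial power networks, in contrast, the hypothesis of [1] cannot be weakened.

**Corollary 5.2.** *Let an RL network be a tree whose leaves are its $n\ge3$ boundary vertices and whose internal vertices have degree at least three. It has a Kron reduction if and only if it is homogeneous.*

*Proof.* Sufficiency is [1, Theorem 4.4]. Conversely, $\mu=0$, so by Theorem 4.4 the reduction has a single time constant $\tau$. In a tree, $B_b$ is injective on $\mathcal F$. Hence every $v_j$ is nonzero and every $\vartheta_j$ equals $\tau$. It follows that the numbers $\ell_k-\tau r_k$ sum to zero along every path between two leaves.

From an internal vertex, take three paths to leaves that start along different lines. Their sums vanish in pairs, so each sum is zero. Every line is either a path from an internal vertex to a leaf or the difference of two such paths. Thus $\ell_k=\tau r_k$ for all $k$. $\square$

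Finally, [1] models loads as currents $I_i$ injected at internal vertices. In that case $I_b=Y\psi_b-\Omega^TI_i$. For a homogeneous network $\Omega$ is constant, so the loads move to the boundary without any dynamics. This feature is lost whenever an indecomposable network reduces to a non-homogeneous mesh.

**Corollary 5.3.** *If an indecomposable RL network reduces to a mesh and $\Omega$ is constant, then the mesh is homogeneous.*

*Proof.* Compare the coefficients of $1/(1+\tau s)$ in $Y=\mathcal L_{bb}+\mathcal L_{bi}\Omega$. For $q\ne p$ this gives
$$(K_\tau)_{pq}=-\sum_k\Omega_{o(k),q}/r_k ,$$
where $k$ ranges over the lines of time constant $\tau$ at $p$, and $o(k)$ is the other end of $k$. By Lemma 2.1, the off-diagonal entries in row $p$ are all negative or all zero. Since $K_\tau$ is symmetric, a nonzero $K_\tau$ has all its off-diagonal entries negative. A mesh has only one line per pair, so only one $\tau$ occurs. $\square$

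The networks of Section 4 have specially chosen parameters, and we do not claim that a typical grid is exactly reducible. They show that the limits on exact reduction come from the number of loops and from the treatment of loads. The requirement that the reduced lines be RL lines does not restrict their time constants.
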